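# Polynomially Lipschitz Incompressible Flows from Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct measure-preserving mappings from convex bodies onto non-convex bodies with Lipschitz constants polynomial in the dimension. Every star-shaped body in $\mathbb R^n$, $n\ge4$, is obtained from a dilate of its kernel by a volume-preserving deformation whose Lipschitz constant is polynomial in $n$, the aspect ratio, and the inverse volume fraction of the kernel. For Lipschitz domains of any topology, we determine the best mapping from a convex body up to polynomial factors. A polynomial mapping exists if and only if the domain has polynomial isoperimetry and some warm start is a polynomial image of a convex body.

## 1 Introduction

Random walks sample convex bodies in polynomial time. Abbasi-Yadkori (2016), building on Abbasi-Yadkori et al. (2017), treats a non-convex body $\Omega$ by writing it as the image of a convex body $K$ under a Lipschitz measure-preserving mapping $g$. The BallWalk on $\Omega$ then mixes from a warm start in time polynomial in $\operatorname{Lip}(g)$. He proposes to obtain $g$ from an incompressible flow, but a velocity field with Lipschitz constant $L$ only yields $\operatorname{Lip}(g)\le e^L$. This leaves open which non-convex bodies admit a mapping with a *polynomial* constant.

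To our knowledge, this was open even for star-shaped bodies. Fonseca and Parry (1992), using Dacorogna and Moser (1990), construct a mapping without a polynomial bound. The transport maps of Fathi et al. (2024) on the sphere give $\exp(O(nD^2))$ in the notation of Theorem 1 below. The sampling results of Chandrasekaran et al. (2010) and Vempala and Wibisono (2026) work directly with isoperimetry and produce no mapping.

Isoperimetry is necessary. For a compactly supported probability measure $\mu$ on $\mathbb R^n$, let $H(\mu)$ be the least constant such that
$$\inf_c\int|f-c|\,d\mu\le H(\mu)\int|\nabla f|\,d\mu\qquad\text{for all }f\in C^\infty(\mathbb R^n).\tag{1}$$
Write $H(\Omega)$ when $\mu$ is uniform on $\Omega$. In that case (1) extends to $W^{1,1}_{\rm loc}$ by mollification. By the co-area formula, $H(\Omega)$ is also the best constant in
$$d(\Omega_1,\Omega_2)\min\{\operatorname{vol}\Omega_1,\operatorname{vol}\Omega_2\}\le H(\Omega)\operatorname{vol}\Omega_3$$
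over partitions of $\Omega$. Dyer and Frieze (1991) prove $H(K)\le\operatorname{diam}(K)/2$ for convex $K$. So if $g$ sends the uniform measure of $K$ to that of $\Omega$, then
$$H(\Omega)\le\operatorname{Lip}(g)\operatorname{diam}(K)/2.\tag{2}$$

We prove converses to (2). Recall that the kernel of $\Omega$ is the convex set of points $x$ such that $[x,y]\subset\Omega$ for all $y\in\Omega$. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $n\ge4$, and let $\Omega\subset B(0,D)$ be a compact subset of $\mathbb R^n$ whose kernel contains $B(0,1)$. Let $K$ be a convex body with $B(0,1)\subset K\subset\Omega$, and put $\eta=\operatorname{vol}K/\operatorname{vol}\Omega$. There is a continuous path $(\Phi_u)_{u\in[0,1]}$ of volume-preserving biLipschitz homeomorphisms of $\mathbb R^n$ such that*
$$\Phi_0=\mathrm{id},\qquad\Phi_1(\eta^{-1/n}K)=\Omega,\qquad\operatorname{Lip}(\Phi_u)\le\big(nD(1+H(\Omega))/\eta\big)^C.$$
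*If $K$ is the kernel, then $\operatorname{Lip}(\Phi_u)\le(nD/\eta)^C$. If $K$ and $\Omega$ have smooth radial functions, then $\Phi$ is the flow of a divergence-free field that is Lipschitz in space, uniformly in time.*

Any convex subset of $\Omega$ can be used, since its convex hull with $B(0,1)$ still lies in $\Omega$. For general $K$ the dependence on $H$ is needed. The two glued cones $\{|x_1|\le2,\ |(x_2,\dots,x_n)|\le2+|x_1|\}$ allow $D=5$ and $\eta\ge1/2$, but have $H\ge2^n/n$.

The second result is a high-dimensional Dacorogna–Moser theorem. It makes a deformation incompressible at polynomial cost, even if its Jacobian is exponentially large in places.

**Theorem 2.** *Let $P\ge n\ge3$. Let $\Psi$ be a $P$-biLipschitz mapping of $B(0,1)$ onto a set $\Omega\subset\mathbb R^n$ of the same volume. Suppose that $\log|\det\nabla\Psi|$ is $P$-Lipschitz, $|\det\nabla\Psi|\ge1/P$, and $H(\Omega)\le P$. Then there is a volume-preserving biLipschitz homeomorphism $g:B(0,1)\to\Omega$ with $\operatorname{Lip}(g)\le P^C$.*

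The third result allows any topology. For $0<\tau\le1/2$, an open set $\Omega$ has the *$\tau$-cone property* if each $y\in\partial\Omega$ has a unit vector $e_y$ such that
$$x+t(e_y+z)\in\Omega\qquad\text{whenever }x\in\overline\Omega,\ |x-y|<\tau,\ 0<t<\tau,\ |z|<\tau.$$
Every bounded Lipschitz domain has this property for some $\tau$.

Call a probability measure a *$P$-image* if it is the push-forward, under a $P$-Lipschitz mapping, of the uniform measure on a convex body of diameter at most $1$ and dimension at most $P$. With $\mu$ uniform on $\Omega$, define
$$L(\Omega)=\inf\{P:\mu\text{ is a }P\text{-image}\},\qquad W(\Omega)=\inf\{P:\text{some }P\text{-image }\nu\text{ satisfies }\nu\le P\mu\}.$$
Thus $W$ asks only for a warm start.

**Theorem 3.** *Let $n\ge2$, and let $\Omega\subset\mathbb R^n$ be a domain of diameter at most $1$ with the $\tau$-cone property. Then*
$$\max\{H(\Omega),W(\Omega)\}\le L(\Omega)\le\big(n\max\{H(\Omega),W(\Omega)\}/\tau\big)^C.$$
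*If a convex subset occupies a fraction $\eta$ of the volume of $\Omega$, then the uniform measure on $\Omega$ is the image of that on $[0,1]^{3n}$ under a mapping with Lipschitz constant $\big(n(1+H(\Omega))/(\tau\eta)\big)^C$.*

So for domains with a large convex subset, being a polynomial image of a convex body is equivalent to polynomial isoperimetry. These are existence results, and we do not optimize $C$. We claim no polynomial bound for the inverse mappings in Theorems 1 and 2, and the mapping in Theorem 3 is not injective.

The proofs use a flow of Dacorogna–Moser type only to supply trajectories. We cut the source into exponentially many cells and choose one trajectory for each cell. These curves can be thickened to disjoint tubes of inverse-polynomial radius, because such tubes have exponentially small volume. We then push all cells through their tubes simultaneously. Each point meets at most one tube, so distortions do not multiply. The result is close to the target at a small scale, and the heat flow lets us remove the remaining error at polynomial cost.

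### 1.1 Notation

In the proofs, $P\ge\max\{n,2\}$ is an integer bounding the parameters. A quantity is *polynomial* if it is at most $P^C$. To *choose a parameter small* is to set it equal to $P^{-C}$, with $C$ an integer that is large compared with the earlier constants. Only a bounded number of such choices is made. We write $g_\#\mu$ for a push-forward and $\nabla g$ for a Jacobian matrix.

A *cutoff* for a cube $Q$ and a smaller concentric cube $Q^\circ$, its *core*, is a function $\chi_Q:Q\to[0,1]$ that equals $1$ on $Q^\circ$ and vanishes near $\partial Q$. We take it to be a product of smooth unimodal functions of the coordinates. If the side lengths differ by an inverse polynomial, its first two derivatives can be taken polynomial.

## 2 Paths from Isoperimetry

We use (1) in its dual, max-flow form (compare Strang, 1983). If $|q|\le a$ and $\int q\,d\mu=0$, then $|\int fq\,d\mu|\le aH(\mu)\int|\nabla f|\,d\mu$. The Hahn–Banach theorem in $L^1(\mu;\mathbb R^n)$ gives a Borel field $w$ with
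$$|w|\le aH(\mu),\qquad\int fq\,d\mu=\int\langle\nabla f,w\rangle\,d\mu\quad\text{for all smooth }f.\tag{3}$$

For probability measures, write $\sigma\approx_\epsilon\mu$ if $\sigma$ can be coupled, at distance at most $4\epsilon$, to a probability measure $\tilde\sigma$ with $(1-\epsilon)\mu\le\tilde\sigma\le(1+\epsilon)\mu$. The next lemma is a form of randomized rounding of flows (Raghavan and Thompson, 1987).

**Lemma 4.** *Let $\mu,\nu$ be probability measures on $B(0,1)\subset\mathbb R^n$ with $H(\mu)\le P$ and $\nu\le P\mu$. Suppose $\mu(B(x,r))\ge(r/P)^n$ for $x\in\operatorname{supp}\mu$ and $r\le1$. For $0<\epsilon\le1/3$ there are $\ell,\theta,m>0$ with $\ell,\theta^{-1},m^{-1/n}\le(P/\epsilon)^C$ such that the following holds.*

*Let $\nu=\sum_Q\nu_Q$ be a finite decomposition with masses $0<m_Q\le m$. There are $\ell$-Lipschitz paths $\gamma_Q:[0,1]\to\operatorname{supp}\mu$, with $\gamma_Q(0)\in\operatorname{supp}\nu_Q$, such that $\sigma\approx_\epsilon\mu$ for every probability measure $\sigma=\sum_Q(\sigma_Q+\sigma_Q')$ in which*

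1. *$\sigma_Q$ has mass in $[(1-\theta)m_Q,m_Q]$ and lies within $\epsilon$ of $\gamma_Q(1)$;*
2. *$\sigma'_Q$ has mass at most $2\theta m_Q$ and lies within $\epsilon$ of $\gamma_Q([0,1])$.*

*Proof.* Partition $\operatorname{supp}\mu$ into the Voronoi regions $A$ of a maximal set with pairwise distances exceeding $\epsilon$. Each region has diameter at most $2\epsilon$ and mass at least $\beta=(\epsilon/2P)^n$. Put
$$\kappa=\log\frac8{\epsilon\beta},\quad\ell=\kappa P^2,\quad J=\lceil\ell/\epsilon\rceil,\quad\theta=\frac{\epsilon}{12P(J+1)},\quad m=\frac{\epsilon^2\beta^3}{128(J+1)}.$$

Apply (3) to $q=1-d\nu/d\mu$, obtaining $|w|\le P^2$. Let $s(t)=e^{-\kappa(1-t)}$ and $\rho_t=(1-s(t))\nu+s(t)\mu$. These measures solve the continuity equation with velocity $\kappa s(t)w\,d\mu/d\rho_t$, whose norm is at most $\ell$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), a weakly continuous solution with bounded velocity is the family of time marginals of a random integral curve. We thus get a random $\ell$-Lipschitz path $\gamma$ in $\operatorname{supp}\mu$ with $\gamma(t)\sim\rho_t$.

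Reweight its law by $(d\nu/d\rho_0)(\gamma(0))$, which is at most $(1-e^{-\kappa})^{-1}$. Now $\gamma(0)\sim\nu$, every time marginal is at most $2P\mu$, and the law of $\gamma(1)$ is within $e^{-\kappa}=\epsilon\beta/8$ of $\mu$ in total variation.

Draw the $\gamma_Q$ independently, taking the starting point from $\nu_Q/m_Q$ and then following the conditional law of $\gamma$. For $0\le j\le J$ let $\pi_j=\sum_Qm_Q\delta_{\gamma_Q(j/J)}$. Its mean is the law of $\gamma(j/J)$, and $\operatorname{Var}\pi_j(A)\le\sum m_Q^2\le m$. There are at most $(J+1)/\beta$ pairs $(j,A)$. By Chebyshev's inequality, some outcome has every $\pi_j(A)$ within $\epsilon\beta/8$ of its mean. For this outcome,
$$\pi_j(A)\le3P\mu(A),\qquad|\pi_J(A)-\mu(A)|\le\epsilon\mu(A)/4.$$

Given $\sigma$, move $\sigma_Q$ to $\gamma_Q(1)$, and move each point of $\sigma'_Q$ to a nearest point $\gamma_Q(j/J)$. Nothing moves more than $2\epsilon$. The mass now in $A$ lies between
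$$(1-\theta)(1-\epsilon/4)\mu(A)\quad\text{and}\quad\big(1+\epsilon/4+6\theta P(J+1)\big)\mu(A).$$
Spreading it over $A$ in proportion to $\mu$ gives $\tilde\sigma$. ∎

## 3 Incompressible Flows

We first work on $S^d\subset\mathbb R^n$, $n=d+1$, and identify measures with their densities relative to the uniform probability measure. A cap of Euclidean radius $r\le1$ has measure at least $(r/3)^n$. Hence a probability density with $\Lambda$-Lipschitz logarithm, $\Lambda\ge1$, is at most $(C\Lambda)^n$.

Write $f\rightsquigarrow g$ if there is a continuous path $(T_u)_{u\in[0,1]}$ of biLipschitz homeomorphisms of $S^d$ such that $T_0=\mathrm{id}$, $(T_1)_\#f=g$, and both $T_u$ and $\log((T_u)_\#f)$ have polynomial Lipschitz constants for all $u$. A bounded number of these relations can be concatenated.

**Theorem 5.** *Let $d\ge3$. Let $\mu,\nu$ be probability densities on $S^d$ with $P$-Lipschitz logarithms, $P^{-n}\le\nu\le P\mu$, and $H(\mu)\le P$. Then $\nu\rightsquigarrow\mu$. If $\mu$ and $\nu$ are smooth, $T_u(x)$ can be taken smooth in $(u,x)$.*

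*If $\mu,\nu$ are symmetric under reflection in the equator, it suffices to bound $H$ for the normalized restriction of $\mu$ to the upper hemisphere. The $T_u$ can then be taken to preserve that hemisphere.*

### 3.1 Moving Mass Through Tubes

Replacing a measure on paths by an actual flow is in the spirit of Shnirelman (1994). Separating curves by random perturbation is a quantitative general position argument, as in Gromov and Guth (2012).

**Lemma 6.** *Under the assumptions of Theorem 5, let $\epsilon\le1/3$ be inverse polynomial. There is $\sigma\approx_\epsilon\mu$ such that $\nu\rightsquigarrow\sigma$ through a smooth path of diffeomorphisms. In the symmetric case the path commutes with the reflection.*

*Proof.* Since $\mu\ge P^{-n-1}$, Lemma 4 applies with $P$ replaced by $P^C$. It gives $\ell,\theta,m$. We will choose $\delta,\zeta,r,r_1,\lambda$ small, in this order.

*Cells.* Divide the faces of $[-1,1]^n$ into $d$-dimensional cubes $Q$ of side $\delta$ and project them radially to the sphere. We use each cube as a chart for its image. The projection is $1$-Lipschitz, and it and its inverse have polynomial derivatives of orders one and two. In these charts the density of $\nu$ lies in $[P^{-Cd},P^{Cd}]$ and has polynomially Lipschitz logarithm.

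Choose $\delta$ small, so that $\delta\sqrt d\le\epsilon/30$, $m_Q:=\nu(Q)\le m$, and the density varies by a factor at most $2$ on each cell. There are at most $P^{Cd}$ cells, and $m_Q\ge P^{-Cd}$. The core $Q^\circ$ of side $(1-\theta/2d)\delta$ has mass at least $(1-\theta)m_Q$. Let $\gamma_Q$ be the paths of Lemma 4 for $\nu_Q=\nu|_Q$, extended constantly outside $[0,1]$.

*Curves.* Translate $\gamma_Q$ in $\mathbb R^n$ so that it starts at the point of the sphere corresponding to the center of $Q$. Mollify it in time, averaging over the preceding interval of length $\epsilon/(10\ell)$. The resulting curve $\tilde\gamma_Q$ is still at the center at time $0$ and has polynomial derivatives up to order four. Let
$$c_Q(t)=\tilde\gamma_Q(t)+a_Q+tb_Q,\qquad\hat c_Q=c_Q/|c_Q|,\qquad t\in[-1,2],$$
where all $a_Q,b_Q$ are independent and uniform in $B(0,\zeta)$. Choose $\zeta$ small, so that always $\frac12\le|c_Q|\le2$, $|\hat c_Q-\gamma_Q|\le0.6\epsilon$, and $\hat c_Q(0)\in Q^\circ$.

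We claim that for $r$ small there is an outcome with
$$|c_Q(s)\wedge c_{Q'}(t)|\ge r\quad(Q\ne Q'),\qquad|\Gamma_Q(s,t)\wedge c_Q(t)|\ge r\tag{4}$$
for all $s,t\in[-1,2]$, where $\Gamma_Q(s,t)=\int_0^1c_Q'(t+v(s-t))\,dv$.

Fix $s,t$. Conditionally on the other variables, the first expression is at most $2r$ only if $a_Q$ lies within $4r$ of a fixed line. This has probability at most $(Cr/\zeta)^d$.

For the second expression, $\Gamma_Q(s,t)$ is a fixed vector plus $b_Q$. The pair $(a_Q+tb_Q,b_Q)$ takes values in $B(0,3\zeta)\times B(0,\zeta)$ and has density at most $\operatorname{vol}(B(0,\zeta))^{-2}$. Once its first component is fixed, the event confines $b_Q$ to the $4r$-neighborhood of a line. So the probability is at most $3^n(Cr/\zeta)^d$.

Both expressions are polynomially Lipschitz in $(s,t)$, independently of $r$. It therefore suffices that they exceed $2r$ on a net of $P^Cr^{-2}$ points. The total failure probability, over all pairs of cells, is at most $P^{Cd}r^{d-2}$. Since $d-2\ge d/3$, this is less than $1$ for $r$ small. This proves the claim.

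As $c_Q(s)\wedge c_Q(t)=(s-t)\Gamma_Q(s,t)\wedge c_Q(t)$, (4) gives
$$|\hat c_Q(s)-\hat c_{Q'}(t)|\ge r/4\quad(Q\neq Q'),\qquad|\hat c_Q(s)-\hat c_Q(t)|\ge r|s-t|/4.\tag{5}$$

*Tubes.* By (5), $|\hat c_Q'|\ge r/4$. Let $\Pi(t)$ be the orthogonal projection onto $\{\hat c_Q(t),\hat c_Q'(t)\}^\perp$. Solving $e_i'=\Pi'e_i$ gives an orthonormal frame $e_1,\dots,e_{d-1}$ of this space with polynomial first and second derivatives. Define
$$X_Q(t,y)=\frac{\hat c_Q(t)+\sum_iy_ie_i(t)}{\sqrt{1+|y|^2}},\qquad t\in[-1,2],\quad y\in\mathbb R^{d-1},\ |y|\le1.$$
At $y=0$ the singular values of $\nabla X_Q$ are $|\hat c_Q'|,1,\dots,1$, and the second derivatives are polynomial everywhere. So for some inverse-polynomial $r_0$, $X_Q$ is polynomially biLipschitz on every set $\{|t-t_0|\le r_0,\ |y|\le r_0\}$.

Restrict to $|y|\le r_1\le rr_0/16$. Since $|X_Q(t,y)-\hat c_Q(t)|\le|y|$, (5) separates points whose $t$-coordinates differ by more than $r_0$. Thus $X_Q$ is a polynomially biLipschitz embedding, with constants independent of $r_1$. Call its image $\mathcal T_Q$. These tubes are $r/8$-separated, and each has measure at most $P^{Cd}r_1^{d-1}$.

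*Shrinking.* In the chart of $Q$, put the origin at $\hat c_Q(0)$ and use the mappings
$$x\mapsto\alpha(x)x,\qquad\alpha=1-u(1-\lambda)\chi_Q,\qquad u\in[0,1].$$
The origin lies in the core, so $\langle x,\nabla\alpha\rangle\ge0$. Each mapping is therefore strictly increasing along rays, and it is the identity near $\partial Q$. Its Jacobian determinant and inverse Jacobian matrix are
$$\alpha^{d-1}(\alpha+\langle x,\nabla\alpha\rangle)\ge\alpha^d,\qquad\frac1\alpha\Big(I-\frac{x\,\nabla\alpha^\top}{\alpha+\langle x,\nabla\alpha\rangle}\Big).$$
These mappings glue to a path of diffeomorphisms of $S^d$. At $u=1$ they scale each core by $\lambda$.

If $|\alpha(x)x|\ge r/8$, then $\alpha(x)\ge r/8$. So at distance at least $r/8$ from the origin of its cell, the transported density is at most $P^{Cd}$, *independently of $r_1$ and $\lambda$*. This applies to all of $\mathcal T_Q\setminus Q$, whose transported mass is therefore at most $P^{Cd}r_1^{d-1}$.

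Choose $r_1$ small, so that this mass is at most $\theta m_Q$ and $r_1\operatorname{Lip}(X_Q)\le\epsilon/10$. Then choose $\lambda$ small, so that the shrunken core of $Q$ lies in $X_Q(\{|t|,|y|\le r_1/2\})$.

*Pushing.* Fix a diffeomorphism $h$ of $[-1,2]$ that is the identity near the endpoints and satisfies $h(t)=t+1$ for $|t|\le1/4$. Let $\chi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le r_1/2$, and zero near $|y|=r_1$, with polynomial first and second derivatives. In every tube simultaneously, apply
$$(t,y)\mapsto\big(t+u\chi(y)(h(t)-t),\,y\big),\qquad u\in[0,1],$$
and fix all other points. The $t$-derivative of the first coordinate is at least $\min\{1,\min h'\}>0$, so these are diffeomorphisms.

Throughout shrinking and pushing, the mappings have polynomial first and second derivatives, and their inverses have polynomial first derivatives. The logarithms of their Jacobians are thus polynomially Lipschitz. Hence $\nu\rightsquigarrow\sigma$ for the final density $\sigma$.

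Let $\sigma_Q$ be the image of $\nu|_{Q^\circ}$. It lies within $\epsilon$ of $\gamma_Q(1)$. Assign the rest of the mass to $\sigma'_Q$ if, after shrinking, it lies in $\mathcal T_Q$, or lies in $Q$ and in no tube. At most $\theta m_Q$ of $\sigma'_Q$ comes from $Q\setminus Q^\circ$, and at most $\theta m_Q$ from other cells. All of it ends within $\epsilon$ of $\gamma_Q([0,1])$. Lemma 4 gives $\sigma\approx_\epsilon\mu$.

In the symmetric case, perform the construction for the normalized restrictions to $\{x_n\ge0\}$. Before mollifying, replace the last coordinate of each translated path by its maximum with $\delta/(2\sqrt n)$. This keeps the starting point and moves the path by at most $2\delta\sqrt d$, which preserves the estimates above. For $\zeta,r_1$ small, the tubes avoid the equator. Extend the mappings by reflection. ∎

### 3.2 Heat Flow

Write $f_t=e^{t\Delta}f$. Following Kim and Milman (2012), we transport $f$ to $f_t$ by the flow of $-\nabla\log f_t$. For related estimates see Mikulincer and Shenfeld (2023, Theorem 3) and Fathi et al. (2024).

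We use two facts about the round sphere. The local Poincaré inequalities (Bakry et al., 2014, Theorem 4.7.2) state that
$$2t|\nabla g_t|^2\le(g^2)_t-(g_t)^2\le2t(|\nabla g|^2)_t,\tag{6}$$
the first for bounded $g$ and the second for Lipschitz $g$. The matrix Harnack inequality of Hamilton (1993), valid on compact manifolds with nonnegative sectional curvature and parallel Ricci tensor, states that positive solutions satisfy
$$\operatorname{Hess}\log f_t\succeq-\frac1{2t}I.\tag{7}$$
Integrate (7) around a great circle, starting at a critical point of the restriction. This gives $|\nabla\log f_t|\le\pi/t$. In particular, the logarithm of the heat kernel is $\pi/t$-Lipschitz in each variable.

**Lemma 7.** *Let $f$ be a probability density with $\Lambda$-Lipschitz logarithm, where $\Lambda\ge1$ is polynomial. Then $f\rightsquigarrow f_t$ for $0<t\le1$. For $0<t\le1/(4\Lambda^2)$ we also have $f_t\rightsquigarrow f$, and*
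$$|\log(f_t/f)|\le2d\Lambda\sqrt t,\qquad|\nabla g_t|\le f_t/\sqrt t\quad\text{whenever }|g|\le f.\tag{8}$$

*Proof.* The heat semigroup commutes with rotations, so $\log f_t$ remains $\Lambda$-Lipschitz. Let $t\le t_*=1/(4\Lambda^2)$. The second inequality of (6) gives $(f^2)_t\le2(f_t)^2$. The first then gives the gradient bound in (8).

A unit-speed geodesic is an orbit of a rotation field $A$ with $|A|\le1$. We have $A^2f_t=A(Af)_t$ and $|Af|\le\Lambda f$. Hence $\|\operatorname{Hess}f_t\|\le\Lambda f_t/\sqrt t$. Taking the trace and integrating $\partial_t\log f_t=\Delta f_t/f_t$ gives the first bound in (8).

It also follows that $\|\operatorname{Hess}\log f_t\|\le2\Lambda/\sqrt t$, whose integral over $[0,t_*]$ is $2$. So the flow is defined from time $0$ and is $e^2$-biLipschitz between any two times in $[0,t_*]$. After $t_*$, (7) shows that the forward flow stretches lengths by at most
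$$\exp\int_{t_*}^t\frac{ds}{2s}=2\Lambda\sqrt t.\qquad∎$$

*Proof of Theorem 5.* Fix $t=(8dP)^{-2}$. By (8), $\mu/2\le\mu_s\le2\mu$ for $s\le2t$. Take $\sigma$ from Lemma 6, with $\epsilon$ to be chosen small. The relation $\sigma\approx_\epsilon\mu$ and the Lipschitz bound on the logarithm of the heat kernel give
$$|\sigma_t-\mu_t|\le\beta\mu_t,\qquad\beta=C\epsilon/t\le1/2.$$
Apply (3) to $q=(\sigma_t-\mu_t)/\mu$, extending test functions to be constant along rays near the sphere. The tangential part $Y$ of $-\mu w$ satisfies $|Y|\le2\beta P\mu$ and $\nabla\cdot Y=\sigma_t-\mu_t$ weakly.

The rotation fields $A_{ij}=x_ie_j-x_je_i$ are divergence-free and commute with $\Delta$. Moreover $Y=\sum_{i<j}Y^{ij}A_{ij}$ with $Y^{ij}=\langle Y,A_{ij}\rangle$. So the smooth field $\overline Y=\sum_{i<j}(Y^{ij})_tA_{ij}$ satisfies, by (8),
$$\nabla\cdot\overline Y=\sigma_{2t}-\mu_{2t},\qquad|\overline Y|+\|\nabla\overline Y\|\le Cn^2\beta P\mu/\sqrt t.$$

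We now use the interpolation of Moser (1965). The densities $\rho^u=(1-u)\sigma_{2t}+u\mu_{2t}$ are at least $\mu/4$ and have $\pi/t$-Lipschitz logarithms. They solve the continuity equation with velocity $\overline Y/\rho^u$, whose derivative is at most $Cn^2\beta Pt^{-3/2}$. Choose $\epsilon$ small, so that this is at most $1$. Then $\sigma_{2t}\rightsquigarrow\mu_{2t}$. With Lemmas 6 and 7,
$$\nu\rightsquigarrow\sigma\rightsquigarrow\sigma_{2t}\rightsquigarrow\mu_{2t}\rightsquigarrow\mu.$$
For smooth $\mu,\nu$ all four paths are smooth, and a change of time joins them smoothly.

In the symmetric case, apply (3) on the upper hemisphere, extend $Y$ by reflection, and average $\overline Y$ with its mirror image. All four paths then commute with the reflection. They start at the identity, so they preserve the hemispheres. ∎

### 3.3 From the Sphere to Bodies

*Proof of Theorem 1.* The set $\Omega$ is a union of convex bodies containing $B(0,1)$, so its gauge is $1$-Lipschitz. Its radial function $\rho_\Omega$ therefore takes values in $[1,D]$ and has $D$-Lipschitz logarithm. The same holds for $\rho_K$. Let $\mu\propto\rho_\Omega^n$ and $\nu\propto\rho_K^n$ be probability densities on $S^{n-1}$. Their logarithms are $nD$-Lipschitz, and $D^{-n}\le\nu\le\mu/\eta$.

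Apply (1) on $\Omega$ to $f(x/|x|)$. In polar coordinates this reads
$$\inf_c\int|f-c|\,d\mu\le H(\Omega)\frac n{n-1}\int\frac{|\nabla f|}{\rho_\Omega}\,d\mu,$$
with $\nabla$ the spherical gradient. So $H(\mu)\le2H(\Omega)$.

Take $T_u$ from Theorem 5, put $\sigma^u=(T_u)_\#\nu$, and define
$$\Phi_u(rx)=r\Big(\frac{\sigma^u(T_ux)}{\nu(x)}\Big)^{1/n}T_ux,\qquad r\ge0,\ x\in S^{n-1}.$$
This is a biLipschitz homeomorphism. It depends continuously on $u$, because the $\sigma^u$ are equicontinuous and weakly continuous in $u$. The factor in front of $T_ux$, apart from $r$, is polynomially bounded and has polynomially Lipschitz logarithm. Hence $\operatorname{Lip}(\Phi_u)$ is polynomial.

For Borel $A\subset S^{n-1}$ and $a>0$, $\Phi_u$ maps
$$\{rx:x\in A,\ r\le a\nu(x)^{1/n}\}\quad\text{onto}\quad\{ry:y\in T_uA,\ r\le a\sigma^u(y)^{1/n}\}.$$
Both sets have volume $a^n\nu(A)\operatorname{vol}B(0,1)$, so $\Phi_u$ preserves volume. Taking $A=S^{n-1}$ and $a^n=\operatorname{vol}\Omega/\operatorname{vol}B(0,1)$ gives $\Phi_1(\eta^{-1/n}K)=\Omega$.

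In the smooth case, the velocity $\partial_u\Phi_u\circ\Phi_u^{-1}$ is positively homogeneous of degree one and smooth away from $0$, hence uniformly Lipschitz. It is divergence-free because its flow preserves volume.

Finally, if $K$ is the kernel, Chandrasekaran et al. (2010, Theorem 1) prove $H(\Omega)\le4\operatorname{diam}(\Omega)/\eta\le8D/\eta$. ∎

*Proof of Theorem 2.* Let $\Theta(x)=(x_1,\dots,x_n)/(1+x_{n+1})$ map the upper hemisphere of $S^n$ onto $B(0,1)$. It is $C$-biLipschitz, with Jacobian $(1+x_{n+1})^{-n}$. Let $\nu$ and $\mu$ be the pull-backs of the uniform measures on $B(0,1)$ and $\Omega$ under $\Theta$ and $\Psi\circ\Theta$.

Then $\mu=(|\det\nabla\Psi|\circ\Theta)\,\nu$. So $2^{-n}\le\nu\le P\mu$, and both logarithms are polynomially Lipschitz. Transferring (1) through $\Psi\circ\Theta$ gives $H(\mu)\le CP^2$. Extend both densities by reflection and apply the symmetric case of Theorem 5. The required mapping is $g=\Psi\circ\Theta\circ T_1\circ\Theta^{-1}$. ∎

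## 4 Mappings onto General Domains

For Theorem 3 we correct the error in the source instead of the target. The tool is a variant for the cube of an argument of Neeman (2022).

**Lemma 8.** *Let $N,\Lambda\ge2$, and let $f$ be a $\Lambda$-Lipschitz probability density on $[0,1]^N$ with $1/12\le f\le12$. Then $f$ is the image of the uniform measure under an $(N\Lambda)^C$-Lipschitz mapping.*

*Proof.* Extend $f$ to be even and $2$-periodic in each coordinate. Let $f_t$ be its Euclidean heat evolution and $v_t=-\nabla\log f_t$. By symmetry, the flow of $v_t$ preserves the cube. Differentiating the Gaussian kernel gives the dimension-free bounds
$$|v_t|\le C\min\{\Lambda,t^{-1/2}\},\qquad\|\nabla v_t\|\le C\min\{\Lambda t^{-1/2},t^{-1}\}.$$
On one circle, the heat kernel is within $Ce^{-t}$ of uniform in total variation. So $\|f_t-1\|_\infty\le CNe^{-t}$, and one more unit of smoothing gives $|v_t|+\|\nabla v_t\|\le CNe^{-t}$ for $t\ge2$. Splitting at $\Lambda^{-2}$ and $N$, we get
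$$\int_0^\infty\|\nabla v_t\|_\infty\,dt\le C\log(N\Lambda).$$
The flow thus converges uniformly to an $(N\Lambda)^C$-biLipschitz homeomorphism of the cube sending $f$ to the uniform measure. Take its inverse. ∎

We also need a reflection across $\partial\Omega$ whose Jacobian is Lipschitz even at corners. Let $P\ge1/\tau$, and let $b$ be the signed distance to $\partial\Omega$, negative inside.

**Lemma 9.** *Let $\Omega$ be as in Theorem 3. There are an inverse-polynomial $t_0$ and a smooth flow $\psi_t$ of speed at most $1$ with the following properties.*

1. *For $|t|\le t_0$, $\psi_t$ is $2$-Lipschitz, and $\det\nabla\psi_t(x)$ lies in $[1/2,2]$ and is polynomially Lipschitz in $(t,x)$.*
2. *For $x\in U=\{|b|<\tau t_0/2\}$, the function $t\mapsto b(\psi_tx)$ decreases at rate at least $\tau$ on $[-t_0,t_0]$. Its zero $T(x)$ satisfies $|T(x)|\le|b(x)|/\tau$ and is $2/\tau$-Lipschitz in $x$.*
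3. *The mapping $R(x)=\psi_{2T(x)}(x)$ on $U$ reverses the sign of $b$ and satisfies $R(Rx)=x$ whenever $Rx\in U$. Moreover*
$$\tau|b(x)|\le|b(Rx)|\le|b(x)|/\tau,\qquad|\det\nabla R(x)|=\det(\nabla\psi_t)(x)\big|_{t=2T(x)}\ \text{ a.e.}$$

*Proof.* Take a finite $\tau/8$-net in $\partial\Omega$, and let $p(z)$ be a net point nearest to $z$. Let $\xi$ be the convolution of $z\mapsto e_{p(z)}$ with a product mollifier supported in $B(0,\tau/8)$. Then $|\xi|\le1$, and its first two derivatives are polynomial. Its flow $\psi_t$ satisfies part 1 for small $t_0\le\tau/16$.

Suppose $0<|b(x)|<\tau/8$ and $b$ is differentiable at $x$. Let $y$ be the nearest boundary point. Every vector $e=e_{p(z)}$ contributing to $\xi(x)$ has $|p(z)-y|<\tau$. So for $|z'|<\tau$ and small $t>0$, the cone property gives
$$y+t(e+z')\in\Omega,\qquad y-t(e+z')\notin\overline\Omega.$$
The open ball about $x$ of radius $|x-y|$ lies on one side of $\partial\Omega$, so it misses the cone on the other side. In either case $\langle e+z',\nabla b(x)\rangle\le0$. Taking the supremum over $z'$ and averaging over $e$ gives $\langle\xi,\nabla b\rangle\le-\tau$.

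The boundary is null, by the cone property and the Lebesgue density theorem. So this inequality holds almost everywhere on $\{|b|<\tau/8\}$. Mollifying $b$ shows that $b$ decreases at rate at least $\tau$ along every orbit in this set. Orbits starting in $U$ stay in this set for $|t|\le t_0$. Together with $|b(\psi_{T(x)}x')|\le2|x-x'|$, this proves part 2.

Along these orbits $b$ decreases at a rate between $\tau$ and $1$, and $T(\psi_tx)=T(x)-t$. This gives part 3 apart from the Jacobian. For that, note that $\nabla R=(\nabla\psi_t)|_{t=2T}\,(I+2\xi\nabla T^\top)$ and $\langle\xi,\nabla T\rangle=-1$ almost everywhere. ∎

*Proof of Theorem 3.* The lower bound follows from (2) and the definitions. For the upper bound, assume $H(\Omega)<\infty$ and take the least integer $P$ exceeding $n$, $1/\tau$, $H(\Omega)$ and $W(\Omega)$. Translate $\Omega$ into $B(0,1)$ and put $V=\operatorname{vol}\Omega$. The cone property gives $\mu(B(x,r))\ge(r\tau^2/2)^n$ for $x\in\overline\Omega$ and $r\le1$.

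*A warm start from a cube.* There are a convex body $K\subset\mathbb R^k$, with $k\le P$ and diameter at most $1$, and a $P$-Lipschitz mapping that sends its uniform measure to a measure at most $P\mu$. Its image has positive volume, so $k\ge n$.

By Mikulincer and Shenfeld (2023, Theorem 1), a log-concave measure whose support has diameter at most $1$ is a $C$-Lipschitz image of the standard Gaussian. Next, apply the Gaussian quantile function to $\frac1{4k}+(1-\frac1{2k})\omega_i$ in each coordinate. This is a $Ck$-Lipschitz mapping on $[0,1]^k$ whose law is at most twice the Gaussian. Composing the three mappings gives a polynomially Lipschitz $F_0:[0,1]^k\to\overline\Omega$ with law $\nu\le2P\mu$.

*Routing.* With $t_0$ from Lemma 9, put $s=\tau^2t_0/20$ and $a=\tau s/(4\sqrt n)$. Choose $\epsilon$ small compared with $an^{-3/2}$, and apply Lemma 4 with $P$ replaced by $P^C$.

Divide $[0,1]^k$ into cubes $Q$ of small side $\delta$, so that $\delta^k\le m$ and $\operatorname{diam}F_0(Q)\le\epsilon$. Let $\nu_Q$ be the image under $F_0$ of Lebesgue measure on $Q$, and let $\gamma_Q$ be the resulting paths. With cores of side $(1-\theta/k)\delta$, define
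$$G(\omega)=F_0(\omega)+\gamma_Q(\chi_Q(\omega))-\gamma_Q(0),\qquad\omega\in Q.$$
This agrees with $F_0$ near each $\partial Q$, so it is polynomially Lipschitz on the whole cube. Since $|G-\gamma_Q\circ\chi_Q|\le\epsilon$ on $Q$, the law $\sigma$ of $G$ satisfies $\sigma\approx_\epsilon\mu$.

*Smoothing.* Let $Z$ have coordinates $aU_i+(a/n)U_i'$, where the $U_i,U_i'$ are $2n$ further independent uniform variables on $[-\frac12,\frac12]$. Its density $\varphi$ is supported in a cube of side $a(1+1/n)$ and has Lipschitz constant at most $n^{3/2}a^{-n-1}$. Also $|Z|\le\tau s/4$. Set
$$Y=\psi_{-s}(G)+Z.$$
Then $b(Y)\le2s$, and $Y$ has density $q=\varphi*(\psi_{-s})_\#\sigma$.

Compare $q$ with $\tilde q=\varphi*(\psi_{-s})_\#\tilde\sigma$, where $\tilde\sigma$ comes from the definition of $\approx_\epsilon$. By Lemma 9, the density of $(\psi_{-s})_\#\tilde\sigma$ is at most $3/V$ everywhere, and at least $1/(3V)$ on $\psi_{-s}(\Omega)\supset\{b<\tau s\}$. Hence $\tilde q\le3/V$ everywhere and $\tilde q\ge1/(3V)$ on $\overline\Omega$.

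The two measures being convolved are coupled at distance at most $8\epsilon\le a/(2n)$. A coupled pair contributes to $q(x)-\tilde q(x)$ or to $\nabla q(x)$ only if its second point lies in the cube of side $a(1+2/n)$ about $x$. That event has probability at most $3e^2a^n/V$. Therefore
$$V|q-\tilde q|\le C\epsilon n^{3/2}/a\le1/12,\qquad\operatorname{Lip}(Vq)\le Cn^{3/2}/a.$$
In particular $Vq\le4$ everywhere and $Vq\ge1/4$ on $\overline\Omega$.

*Folding.* Let $F=Y$ when $Y\in\overline\Omega$, and $F=R(Y)$ otherwise. This is defined because $2s<\tau t_0/2$. As $R$ fixes $\partial\Omega$, $F$ is a polynomially Lipschitz mapping from a unit cube of dimension $k+2n$ to $\overline\Omega$.

The reflection sends $\{0<b\le2s\}$ into $\{-\tau t_0/10\le b<0\}\subset U$. So $F$ has density
$$p(x)=q(x)+\mathbf 1_U(x)\,q(Rx)\,|\det\nabla R(x)|,\qquad x\in\Omega.$$
The second term vanishes where $b(x)<-\tau t_0/10$, so the indicator causes no jump. By Lemma 9, the formula extends $Vp$ to the open neighborhood $\Omega\cup U$ of $\overline\Omega$ with a polynomial local Lipschitz constant. On $\overline\Omega$ we have $1/4\le Vp\le12$.

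*Exact correction.* The function $f=1/(Vp\circ F)$ is polynomially Lipschitz on the cube, since the cube is convex, and it takes values in $[1/12,4]$. By construction $F_\#(f\,d\omega)=\mu$, so $f$ is a probability density. Composing $F$ with the mapping of Lemma 8 sends the uniform measure exactly to $\mu$. Rescaling the cube to diameter $1$ gives $L(\Omega)\le P^C$.

For the last assertion, start from the inclusion of the convex subset and take $P\ge1/\eta$. Then $k=n$, and the final cube has dimension $3n$. ∎
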